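# Minimax Regret Bounds for Factored Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored Markov decision process (MDP) describes an exponentially large state space by a few small probability tables. How the optimal regret grows with the number of tables has been an open question. We settle it up to logarithmic factors. Consider $m$ state variables, $q$ action variables, $W$ values per variable, $N$ table rows, horizon $H$ and $L$ episodes. The minimax regret is
$$\tilde\Theta\Big(H\min\big\{L,\sqrt{NcL}\big\}\Big),\qquad c=\min\{W,\ m,\ qH\}.$$
This holds for every $L$ when the tables depend on the time step, and after a polynomial burn-in when they do not. The algorithm plans in an estimated model with a bonus that is additive over tables. A variant with the same leading term needs only a planner for the original factorization. The analysis charges the learner for information about a surrogate of the tables, which is what replaces $W$ by $c$. The method also gives optimal rates for average-reward factored MDPs and for causal bandits.

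## 1 Introduction

In a factored MDP (Kearns and Koller, 1999), each of $m$ state variables is updated from at most $k$ parents. With $W$ values per variable there are $S=W^m$ states, but the dynamics consist of only $mW^k$ conditional distributions. The model is intended for large $m$, so the dependence of the regret on $m$ is a basic question.

That dependence is unresolved. The best episodic upper bound we know has leading term $H\sqrt{mW^kL\log(SA)}$ up to further logarithms, where $A$ is the number of actions (Chen et al., 2021). Here $\log(SA)$ is of order $m\log W$, so the bound is $\tilde O(mH\sqrt{W^kL})$. The lower bounds with the right dependence on $H$ are $\Omega(H\sqrt{W^kL})$ (Tian et al., 2020; Chen et al., 2021). The two differ by a factor of $m$.

In this work we show that the correct rate is
$$H\sqrt{mW^kL\,\min\{W,m,qH\}}.$$
For binary variables, this improves both bounds by $\sqrt m$. For large alphabets and action spaces, it shows that the factor $\log(SA)$ is a real cost. For time-inhomogeneous tables, our bounds match at every sample size.

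Our approach adapts two ideas from the analysis of information-directed sampling (IDS) by Hao and Lattimore (2022). The first is that the information in a trajectory is a sum of local terms. Trading regret against information therefore reduces to planning in the mean model with augmented rewards. We apply this to single variables rather than whole transitions, which keeps the augmented model factored. Paying for all the information in the tables gives the rate above with $c=W$.

The second idea is to learn a surrogate that carries less information than the environment. We pay only for the projections of a table onto value functions at situations that a policy can steer toward. This reduces $W$ to $\min\{W,m,qH\}$. A second surrogate, obtained by deleting the situations in which the data are misleading, helps remove the burn-in. Our guarantees are frequentist, and the proofs use no lemma from that paper.

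Finally, we extend the analysis to average-reward factored MDPs and to causal bandits.

**Related work.** Osband and Van Roy (2014) proved regret $\tilde O(mH^{3/2}\sqrt{W^{k+1}L})$. Lu and Van Roy (2019) gave information-theoretic Bayesian bounds. The sharpest results of Tian et al. (2020) and Chen et al. (2021) use variance bonuses computed state by state, which do not factor. Splitting the variance one variable at a time is due to Chen et al. (2021).

For average reward, the worst-case upper bounds of Xu and Tewari (2020), Talebi et al. (2021) and Rosenberg and Mansour (2021) are linear in $m$ and in a diameter or span parameter. The last paper proves a lower bound of order $\sqrt{mW^kT/\log m}$ over $T$ steps. Our construction shares its idea of activating one table at a time and collecting the outcome through a tree.

Causal bandits were introduced by Lattimore et al. (2016). For binary networks of bounded in-degree, the simple-regret bounds of Yabe et al. (2018) and Sawarni et al. (2023) are $\tilde O(m/\sqrt L)$. Elahi et al. (2026) analyze IDS for causal bandits, with bounds that depend on the number of actions.

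We also borrow from tabular reinforcement learning. Lee and Oh (2025) showed that a $1/n$ bonus is minimax optimal, through an approximate optimism proved with a quadratic transform of the value. Doubling batches with a union bound over update schedules come from Zhang et al. (2024). The quantity $C$ in Section 4 is a form of coverability (Xie et al., 2023). Span-constrained planning goes back to Bartlett and Tewari (2009).

## 2 Preliminary

**Factored MDPs.** A state has $m$ variables and an action has $q\in[m]$ variables. Each takes at most $W\ge2$ values. State variable $j$ has a known set $\mathrm{pa}_j$ of at most $k\ge1$ parents among these $m+q$ variables, and
$$P_h(s'\mid s,a)=\prod_{j=1}^mP_{h,j}\big(s'[j]\ \big|\ (s,a)[\mathrm{pa}_j]\big).$$
A *row* is one unknown distribution $P_{h,j}(\cdot\mid x)$. The MDP is *homogeneous* if the tables do not depend on $h$. After padding with unused rows, the number of rows is
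$$N=mW^k\ \text{ (homogeneous)},\qquad N=HmW^k\ \text{ (inhomogeneous)}.$$
The reward $r_h(s,a)\in[0,1]$ and the initial state $s_1$ are known. Unknown Bernoulli reward components can be represented by extra state variables.

**Regret.** The learner plays $L$ episodes of $H$ steps and observes every state. Its regret is
$$\mathfrak R_L=L\,V^*_1(s_1)-\mathbb E[\text{total reward}].$$
The *minimax regret* is the best worst-case regret over the tables, for the hardest choice of parents, rewards and initial state with the given sizes.

**Decision graphs.** We prove the episodic upper bounds in a more general model. A *decision graph* is a known finite directed acyclic graph with root $o$ and three kinds of nodes.

- At a *decision node*, the learner chooses a child.
- A *chance node* $v$ carries a row $i(v)\in[N]$. Row $i$ is an unknown distribution $p_i$ on $W_i$ outcomes. The learner observes a fresh draw $y\sim p_{i(v)}$, receives a known reward $r(v,y)\ge0$, and moves to the child $vy$.
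- At a *terminal node*, the episode ends.

Many nodes may share a row. Every path has total reward at most $1$ and at most $J\ge1$ chance nodes. The graph is *layered* if the rows can be numbered so that they strictly increase along every path.

A factored MDP becomes a decision graph by revealing the next state one variable at a time and dividing rewards by $H$. Its decision nodes are $(h,s)$ and its chance nodes are $(h,s,a,s'[1],\dots,s'[j-1])$. Thus $J=mH$, and inhomogeneous MDPs give layered graphs.

**Value function.** A policy selects a child of each decision node. Let $\pi^*$ be optimal from every node, with value $V^*\in[0,1]$. At a chance node put $f_v(y)=r(v,y)+V^*(vy)\in[0,1]$. The *gap* of moving from a decision node $v$ to $v'$ is $V^*(v)-V^*(v')$. The suboptimality of a policy equals the expected sum of its gaps.

**Notations.** We write $\langle p,u\rangle$ and $\mathbb V_p(u)$ for the mean and variance of $u$ under $p$. The function $y\mapsto V(vy)$ is written $V(v\cdot)$. Let
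$$\iota=2\log(2LJ),\qquad G=\lfloor\log_2(LJ+1)\rfloor\le\min\{\iota,LJ\},\qquad D=\sum_iW_i.$$
In episodic bounds, $\tilde O$ and $\tilde\Theta$ hide only powers of $\log(2mHWL)$. They never hide $\log S$ or $\log A$.

## 3 Learning the whole tables

### 3.1 Planning with an additive bonus

Regularized IDS plans in the posterior mean model and rewards each transition by its information gain. For a row with a Dirichlet posterior of total mass $n$, one draw yields information at most $(W_i-1)/(n+1)$. This suggests a bonus proportional to $1/n$ for each draw.

We view the draws from row $i$ as successive entries of an i.i.d. sequence generated in advance. *Batch* $g\ge0$ consists of entries $2^g,\dots,2^{g+1}-1$ and has empirical distribution $\hat p_{i,g}$. Only batches with $g<G$ can be completed.

At the start of episode $\ell$, the last completed batch of each row is *in use*. Let $\hat p_i$ be its empirical distribution and $n_i$ its size, and set
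$$b_i=\min\{1,\beta_i/n_i\}.$$
If no batch is complete, let $\hat p_i$ be uniform and $b_i=1$. Given a cap $B\ge1$, define $\bar V_\ell$ to be zero at terminal nodes and the maximum over children at decision nodes. At a chance node with row $i$, set
$$\bar V_\ell(v)=\min\big\{B,\ b_i+\langle\hat p_i,\ r(v,\cdot)+\bar V_\ell(v\cdot)\rangle\big\}.\tag{1}$$
The learner always moves to a child that maximizes $\bar V_\ell$. The weights $\beta_i$ are specified below in terms of
$$\lambda=\max\{2,\ \iota^{-1}\sqrt{L/N}\}.$$

### 3.2 A generic regret bound

The *excess* of a batch in direction $u$ is
$$z_{i,g}(u)=2^g\big(\langle\hat p_{i,g}-p_i,u\rangle-\mathbb V_{p_i}(u)\big).$$
If $\max u-\min u\le1$, the excess is at most $2^g\,\mathrm{KL}(\hat p_{i,g}\|p_i)$ by Lemma D.1. It measures the part of that divergence which is visible through $u$.

Let $U_\ell=(\bar V_\ell-V^*+1)/(B+1)\in[0,1]$. For $\eta\in(0,1]$, define two information terms
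$$I_\eta=\mathbb E\sum_{i,\,g<G}\max_{(\ell,v)}\big[z_{i,g}(\eta f_v)\big]_+,\qquad I'=\mathbb E\sum_{i,\,g<G}\max_{(\ell,v)}\big[z_{i,g}(U_\ell(v\cdot)/3)\big]_+.$$
The maxima run over pairs such that $v$ has row $i$, is visited in episode $\ell$, and batch $g$ is then in use. An empty maximum is zero. The total shortfall in optimism is
$$\Delta=\sum_{\ell=1}^L\mathbb E\big[V^*(o)-\bar V_\ell(o)\big]_+.$$

**Theorem 3.1.** For every decision graph and every $\eta\in(0,1]$,
$$\mathfrak R_L\le3\Delta+6G\sum_i\beta_i+6\eta L+\frac{6I_\eta}{\eta}+36BI'+5BNG.$$

The proof is in Appendix A.1. The error of each draw is split into a variance and an excess. The variances of $f_v$ sum to at most $2$ per episode in expectation, however many variables there are. A quadratic potential absorbs the variances of $U_\ell$.

The next two lemmas bound the remaining terms by paying for whole rows.

**Lemma 3.2.** Each pair $(i,g)$ contributes at most $\iota W_i$ to $I_\eta$ and to $I'$. Hence both are at most $\iota^2D$.

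**Lemma 3.3.** If $\beta_i=\iota(\lambda+3W_i)$, then $\Delta\le6L/\lambda+1$.

Together these give regret $O(\iota\sqrt{DL}+B\iota^2D)$. This is already optimal for binary variables. For large alphabets it can be improved.

## 4 Learning a surrogate

### 4.1 Paying for reachable projections

The optimal value uses row $i$ only through the numbers $\langle p_i,f_v\rangle$. An error in one of them matters only if the learner can reach $v$. Define
$$\mu(v)=\max_\pi\mathbb P^\pi(v\text{ is visited}),\qquad C=\sum_{v\text{ chance}}\mu(v),\qquad\kappa=1+\log\max\{1,C\}.$$
Thus $\kappa$ measures how much information a policy can pass to the identity of the node it reaches. Put
$$D_\kappa=\sum_i\min\{W_i,\kappa\},$$
so that $N\le D_\kappa\le D$. The algorithm does not need to know $\kappa$.

**Lemma 4.1.** For every $\eta\in(0,1]$, we have $I_\eta\le\iota^2D_\kappa$.

**Theorem 4.2 (General graphs).** With $\beta_i=\iota(\lambda+3W_i)$,
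$$\mathfrak R_L\le36\,\iota\sqrt{D_\kappa L}+74B\iota^2D.$$

All proofs for this section are in Appendix B.

### 4.2 Layered graphs

The alphabet sizes still enter Theorem 4.2 through $I'$ and through the bonus. In a layered graph both occurrences can be removed.

For $I'$, observe that the values below a node depend on that node's row only through the times at which batches are completed. This schedule is a coarse statistic of the data, with entropy $\tilde O(N)$.

**Lemma 4.3.** In a layered graph, $I'\le2\iota^2D_\kappa$.

For the bonus, we give up optimism at every node. We compare $\bar V_\ell$ with a random surrogate environment in which the episode ends at any node whose data are misleading. Exponentially many nodes may be deleted, but $\pi^*$ rarely meets one.

**Lemma 4.4.** In a layered graph, if $\beta_i=\iota\lambda$, then $\Delta\le L/\lambda+1$.

**Theorem 4.5 (Layered graphs).** With $\beta_i=\iota\lambda$,
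$$\mathfrak R_L\le21\,\iota\sqrt{D_\kappa L}+92B\iota^2D_\kappa.$$
For $B=1$, this gives $\mathfrak R_L\le31\,\iota\sqrt{D_\kappa L}$ for every $L\ge1$.

### 4.3 Episodic factored MDPs

The graph of a factored MDP has at most $mHW^{3m}$ chance nodes. Also, $\mu(v)$ is at most $W^{qH}$ times the probability that uniformly random actions reach $v$. Hence
$$C\le mH\,W^{\min\{3m,\,qH\}},\qquad D_\kappa\le Nc\log(emHW^3),\qquad c=\min\{W,m,qH\}.$$
Substituting into Theorems 4.2 and 4.5 and rescaling by $H$ proves the main upper bound.

**Theorem 4.6 (Factored MDPs).** With $B=1$,
$$\mathfrak R_L=\begin{cases}\tilde O\big(H\sqrt{NcL}\big)&\text{(inhomogeneous)},\\[2pt]\tilde O\big(H\sqrt{NcL}+HNW\big)&\text{(homogeneous)}.\end{cases}$$

**Remark 4.7 (Computation).** With $B=mH+1$, the cap in (1) is inactive. The algorithm then solves an ordinary factored MDP with the original parents and one extra reward term per table, defined on that table's parents. It does so at most $NG+1$ times. The leading terms in Theorems 4.2 and 4.5 do not involve $B$, so a factored planning oracle suffices for the optimal rate. The price is a factor $mH+1$ in the additive terms.

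### 4.4 Causal bandits

Consider a causal network with a known graph, $m$ observed variables, in-degree at most $k$ and no hidden confounders. In each round the learner chooses one of $A$ hard interventions, observes all variables, and receives a known function of them with values in $[0,1]$.

Sampling the variables in topological order gives a layered graph with $N\le mW^k$, $J=m$ and $C\le mA$. Theorem 4.5 applies directly.

**Corollary 4.8.** For every such network and set of interventions,
$$\mathfrak R_L\le31\,\iota\sqrt{mW^kL\,\min\{W,\ 1+\log(mA)\}}.$$

Recommending the intervention of a uniformly random round gives simple regret $\mathfrak R_L/L$. For binary networks this is $\tilde O(\sqrt{m2^k/L})$, improving the dependence on $m$ from linear to square root. For bounded $W$, the corollary is tight up to logarithms (Appendix C.4).

### 4.5 Average reward

Now run a homogeneous factored MDP with reward $r(s,a)$ for $T$ steps without resets. Assume that the optimality equation
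$$\rho^*+\psi^*(s)=\max_a\big\{r(s,a)+\langle P(\cdot\mid s,a),\psi^*\rangle\big\}\tag{2}$$
has a solution with $0\le\psi^*\le H$, where the span bound $H\ge1$ is known. The regret is $T\rho^*$ minus the expected total reward.

**Theorem 4.9 (Average reward).** Let $c_0=\min\{W,m\}$ and $\iota_0=4\log(2NT)$. There is an algorithm with regret
$$O\big(\iota_0\sqrt{HNc_0T}+\iota_0^2HNW\big).$$

## 5 Lower bounds

**Theorem 5.1.** Let $m\ge\max\{44,2k\}$ and $c=\min\{W,m,qH\}$. The following bounds hold with universal constants.

1. If $k\ge3$ and $H\ge12\log_2m$, the episodic minimax regret is $\Omega(H\min\{L,\sqrt{NcL}\})$ for every $L$, in both the homogeneous and inhomogeneous models.
2. If $k\ge4$ and $T\ge H\ge100\log_2m$, the average-reward minimax regret with span at most $H$ is $\Omega(\min\{T,\sqrt{HNcT}\})$.

The proof is in Appendix C. In each episode a random row is announced. The learner writes $d$ guesses about it into a register, and one draw from the row tests a random guess. Testing $d$ guesses needs $2d$ outcomes, storing them needs $d$ variables, and writing them takes $d/q$ steps. These three limits give $d\asymp\min\{W,m,qH\}$.

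Under the conditions of Theorem 5.1, and since $\mathfrak R_L\le HL$, the episodic minimax regret is $\tilde\Theta(H\min\{L,\sqrt{NcL}\})$ in each of these cases:

- inhomogeneous tables and any $L$;
- homogeneous tables with $W\le\min\{m,qH\}$ and any $L$;
- homogeneous tables and $L\ge NW^2/c$.

The average-reward bounds match up to logarithms when $qH\ge c_0$ and $T\ge HNW^2/c_0$. For binary variables they match for every $T\ge H$.

## 6 Conclusion

We determined the minimax regret of factored MDPs using an additive bonus and a surrogate accounting of information. The results concern expected regret and the hardest structure of a given size. A particular graph may be easier, and characterizing the regret graph by graph remains open. We also do not know whether the additive term $HNW$ is necessary for homogeneous tables with large alphabets.

## A Proofs for learning the whole tables

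Throughout, $\Phi(x)=x+x^2$, and $\mathbb E_\ell$ conditions on the history before episode $\ell$. At a chance node we abbreviate $p=p_i$, $\hat p=\hat p_i$, $n=n_i$ and $z=z_{i,g}$, where $g$ is the batch in use.

### A.1 Proof of Theorem 3.1

Call a draw *regular* if its row has a batch $g$ in use and the draw belongs to batch $g+1$. Whether a draw is regular is known before it is made. Each pair $(i,g)$ accounts for at most $2\cdot2^g$ regular draws. An episode with an irregular draw completes a batch, so there are at most $NG$ such episodes.

Fix $\ell$ and write $U=U_\ell$ and $R=B+1$. When the learner moves from a decision node $v$ to $v'$, we have $\bar V_\ell(v)=\bar V_\ell(v')$. Hence $U(v)+\mathrm{gap}/R=U(v')$. Since $\Phi'\ge1$ on $[0,1]$,
$$\Phi(U(v))+\mathrm{gap}/R\le\Phi(U(v')).\tag{3}$$

At a regular draw, put $u=U(v\cdot)$. Since $r(v,\cdot)+\bar V_\ell(v\cdot)=f_v+Ru-1$, definition (1) gives
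$$U(v)\le\langle\hat p,u\rangle+\big(b_i+\langle\hat p-p,f_v\rangle\big)/R.$$
By the definition of the excess,
$$\langle\hat p-p,u\rangle=\frac{\mathbb V_p(u)}3+\frac{3z(u/3)}n,\qquad\langle\hat p-p,f_v\rangle=\eta\mathbb V_p(f_v)+\frac{z(\eta f_v)}{\eta n}.$$
Lemma D.2 therefore yields
$$\Phi(U(v))\le\langle p,\Phi(u)\rangle+3e_v/R,\tag{4}$$
where
$$e_v=\eta\mathbb V_p(f_v)+\frac1n\Big(\beta_i+\frac{[z(\eta f_v)]_+}{\eta}+3R[z(u/3)]_+\Big).$$

Telescope (3) and (4) until the episode ends or reaches its first irregular draw. Let $\delta_\ell$ be the conditional probability of the latter. At terminal nodes $U=1/R$, and $0\le\Phi(U)\le2$ everywhere. Also, since $\Phi'\le3$,
$$R\big(\Phi(1/R)-\Phi(U(o))\big)\le3[V^*(o)-\bar V_\ell(o)]_+.$$
The expected sum of gaps after stopping is at most $1$. The conditional regret of the episode is thus at most
$$3[V^*(o)-\bar V_\ell(o)]_++3\,\mathbb E_\ell\sum_{\text{regular draws}}e_v+(2R+1)\delta_\ell.$$

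Sum over episodes. Lemma D.3 and the count of regular draws give
$$\mathbb E\sum e_v\le2\eta L+2G\sum_i\beta_i+2I_\eta/\eta+6RI'.$$
The theorem follows from $\mathbb E\sum_\ell\delta_\ell\le NG$ and $R\le2B$. ∎

### A.2 Proof of Lemma 3.2

By Lemma D.1(a), both maxima for the pair $(i,g)$ are at most $2^g\mathrm{KL}(\hat p_{i,g}\|p_i)$. By Lemma D.1(c) and Jensen's inequality, its expectation is at most $(W_i-1)\log(2^g+1)\le\iota W_i$. ∎

### A.3 Proof of Lemma 3.3

Call a chance node $v$ with row $i$ *misleading* if, for some $g<G$,
$$z_{i,g}(-f_v/\lambda)>\iota\qquad\text{or}\qquad2^g\mathrm{KL}(\hat p_{i,g}\|p_i)>\iota W_i.$$
By Lemma D.1 and Markov's inequality, this has probability at most $2Ge^{-\iota}\le1/(2LJ)$.

Let $F=[V^*-\bar V_\ell]_+\in[0,1]$. At a decision node, $F(v)\le F(\pi^*(v))$.

Consider a chance node that is not misleading and has $F(v)>0$. Then $\bar V_\ell(v)<1$, so the cap is inactive and $b_i=\beta_i/n$. With $u=F(v\cdot)$,
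$$\begin{aligned}F(v)&\le\langle p-\hat p,f_v\rangle+\langle\hat p,u\rangle-b_i\\&\le\frac{\mathbb V_p(f_v)}\lambda+\frac{\lambda\iota}n+\langle p,u\rangle+\frac{\mathbb V_p(u)}3+\frac{3\iota W_i}n-b_i.\end{aligned}$$
The second line uses Lemma D.1(a) for $u/3$. The bonus cancels the two terms in $1/n$, so Lemma D.2 gives
$$\Phi(F(v))\le\langle p,\Phi(u)\rangle+3\mathbb V_p(f_v)/\lambda.$$
This inequality is trivial when $F(v)=0$.

Telescope along an independent trajectory of $\pi^*$, stopped at its first misleading node. By Lemma D.3,
$$F(o)\le\frac6\lambda+2\sum_v\mathbb P^{\pi^*}(v\text{ is visited})\,\mathbf 1\{v\text{ is misleading}\}.$$
The visit probabilities are deterministic and sum to at most $J$. Hence $\mathbb EF(o)\le6/\lambda+1/L$, and summing over $\ell$ finishes the proof. ∎

## B Proofs for learning a surrogate

### B.1 Proof of Lemma 4.1

Let $Z$ be the maximum for $(i,g)$ in the definition of $I_\eta$. Then
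$$e^Z\le1+\sum_\ell\mathbf 1\{g\text{ in use in }\ell\}\sum_{v:\,i(v)=i}\mathbf 1\{v\text{ visited in }\ell\}\,e^{z_{i,g}(\eta f_v)}.$$
A batch in use is known before the episode, and the conditional probability of visiting $v$ is at most $\mu(v)$. The functions $f_v$ are deterministic, so Lemma D.1(b) gives $\mathbb Ee^Z\le1+LC$.

Thus $\mathbb EZ\le\log(1+LC)\le\iota\kappa$. Combine this with Lemma 3.2 and sum over $(i,g)$. ∎

### B.2 Proof of Theorem 4.2

If $L\le\iota^2D_\kappa$, the trivial bound $\mathfrak R_L\le L$ suffices. Otherwise take $\eta=\iota\sqrt{D_\kappa/L}$. By Lemma 4.1,
$$6\eta L+6I_\eta/\eta\le12\iota\sqrt{D_\kappa L}.\tag{5}$$
The choice of $\lambda$ gives
$$L/\lambda\le\iota\sqrt{NL},\qquad\iota^2N\lambda\le\iota\sqrt{NL}+2\iota^2N.\tag{6}$$
Hence $3\Delta\le18\iota\sqrt{NL}+3$ by Lemma 3.3, and
$$6G\sum_i\beta_i\le6\iota\sqrt{NL}+12\iota^2N+18\iota^2D.$$
Insert these bounds and $I'\le\iota^2D$ into Theorem 3.1. ∎

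### B.3 Proof of Lemma 4.3

Lemma 3.2 handles the rows with $W_i\le\kappa$. Let $\mathcal I$ be the set of remaining rows. For $i\in\mathcal I$, let $Z'_{i,g}$ be the maximum in the definition of $I'$.

*Step one: replace visits by $\mu$.* Fix $(i,g)$ and put
$$X_\ell=\mathbf 1\{g\text{ in use in }\ell\}\sum_{v:\,i(v)=i}\mathbf 1\{v\text{ visited in }\ell\}\,e^{z_{i,g}(U_\ell(v\cdot)/3)}.$$
Let $\bar X_\ell$ be the same expression with $\mu(v)$ in place of the visit indicator. It is known before episode $\ell$, and $\mathbb E_\ell X_\ell\le\bar X_\ell$. Set $Y_{i,g}=1+\sum_\ell\bar X_\ell$. With the convention $0/0=0$,
$$\frac{e^{Z'_{i,g}}}{Y_{i,g}}\le\frac{1+\sum_\ell X_\ell}{Y_{i,g}}\le1+\sum_\ell\frac{X_\ell}{\bar X_\ell}.$$
The right side has expectation at most $1+L$. By Jensen's inequality,
$$\mathbb EZ'_{i,g}\le\mathbb E\log Y_{i,g}+\log(1+L).\tag{7}$$

*Step two: fix the schedule.* A *schedule* $\sigma$ assigns to each of the $NG$ batches a completion episode in $[L]\cup\{\infty\}$. It determines which batches are in use in every episode. For a deterministic $\sigma$, define $U_\ell^\sigma$ and $Y^\sigma_{i,g}$ by running (1) on those batches of the pre-generated sequences. For the realized schedule, $Y^\sigma_{i,g}=Y_{i,g}$.

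Because the graph is layered, $U^\sigma_\ell(v\cdot)$ depends only on the sequences of rows larger than $i(v)$. Condition on the sequences of all rows larger than $i$. The variables $(Y^\sigma_{i,g})_{g<G}$ are then functions of disjoint batches, so they are independent. Each has conditional mean at most $1+LC$ by Lemma D.1(b).

Moreover, $Y^\sigma_{i',g}$ does not depend on row $i$ when $i'>i$. Integrating out the rows of $\mathcal I$ in increasing order gives
$$\mathbb E\prod_{i\in\mathcal I,\,g<G}Y^\sigma_{i,g}\le(1+LC)^{|\mathcal I|G}.$$

*Step three: pay for the schedule.* There are $(L+1)^{NG}$ schedules. By Jensen's inequality,
$$\mathbb E\sum_{i\in\mathcal I,\,g<G}\log Y_{i,g}\le\log\sum_\sigma\mathbb E\prod_{i\in\mathcal I,\,g<G} Y^\sigma_{i,g}\le NG\log(L+1)+|\mathcal I|G\iota\kappa.$$
Combine this with (7), the bound $\log(L+1)\le\iota/2$ and Lemma 3.2. We obtain $I'\le G\iota(D_\kappa+N)\le2\iota^2D_\kappa$. ∎

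### B.4 Proof of Lemma 4.4

Let $\phi(x)=x-(2x-x^2)/\lambda$ on $[0,1]$. Since $\lambda\ge2$, we have $\phi(0)=0$, $0\le\phi'\le1$ and $x-1/\lambda\le\phi(x)\le x$. For any $f$ with values in $[0,1]$,
$$\langle p,\phi(f)\rangle=\phi(\langle p,f\rangle)+\mathbb V_p(f)/\lambda,\qquad\mathbb V_p(\phi(f))\le\mathbb V_p(f).\tag{8}$$

*The surrogate environment.* Define $\tilde V$ by backward induction. It is zero at terminal nodes, and $\tilde V(v)=\tilde V(\pi^*(v))$ at decision nodes. At a chance node with row $i$, put $\tilde f_v=r(v,\cdot)+\tilde V(v\cdot)$. Call $v$ *deleted* if
$$z_{i,g}\big(-\phi(\tilde f_v)/\lambda\big)>\iota\quad\text{for some }g<G.$$
Set $\tilde V(v)=0$ if $v$ is deleted, and $\tilde V(v)=\langle p_i,\tilde f_v\rangle$ otherwise. This construction does not involve the schedule.

The function $\tilde f_v$ depends only on rows larger than $i$. By Lemma D.1(b), $v$ is deleted with probability at most $Ge^{-\iota}$. Now $\tilde V(o)$ is the expected reward that $\pi^*$ collects before its first deleted node. Therefore $\tilde V(o)\le V^*(o)$ and
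$$\mathbb E[V^*(o)-\tilde V(o)]\le JGe^{-\iota}\le1/L.$$

*Optimism for the surrogate.* We show $\bar V_\ell\ge\phi(\tilde V)$ by backward induction. This is immediate at terminal, decision and deleted nodes. It also holds whenever $\bar V_\ell(v)\ge1$.

In the remaining case the cap is inactive and $b_i=\lambda\iota/n$. The induction hypothesis and $\phi'\le1$ give $r(v,\cdot)+\bar V_\ell(v\cdot)\ge\phi(\tilde f_v)$. Since $v$ is not deleted, (8) yields
$$\bar V_\ell(v)\ge\frac{\lambda\iota}n+\langle\hat p,\phi(\tilde f_v)\rangle\ge\langle p,\phi(\tilde f_v)\rangle-\frac{\mathbb V_p(\phi(\tilde f_v))}\lambda\ge\phi(\tilde V(v)).$$

Thus $[V^*(o)-\bar V_\ell(o)]_+\le V^*(o)-\tilde V(o)+1/\lambda$. Take expectations and sum over $\ell$. ∎

### B.5 Proof of Theorem 4.5

Choose $\eta$ as in Appendix B.2. Lemma 4.4 and (6) give
$$3\Delta\le3\iota\sqrt{NL}+3,\qquad6G\sum_i\beta_i\le6\iota\sqrt{NL}+12\iota^2N.$$
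Insert these bounds, (5) and Lemma 4.3 into Theorem 3.1 to get the first claim. For the second, use $\mathfrak R_L\le L$ and $\min\{L,92\iota^2D_\kappa\}\le10\iota\sqrt{D_\kappa L}$. ∎

### B.6 Proof of Theorem 4.9

The claim is trivial for $T<H$, so let $T\ge H$. In this proof $G=\lfloor\log_2(T+1)\rfloor\le\min\{\iota_0,T\}$, and $Pu$ abbreviates $\langle P(\cdot\mid s,a),u\rangle$.

*The algorithm.* Use the last completed batch of every row, as before. For a pair $(s,a)$, let $\hat P$ be the product of its $m$ estimated rows. Let $w=\sum_{j=1}^m1/n_j$, where $n_j$ are their batch sizes, with $w=\infty$ if a batch is missing. Set
$$\eta=\min\Big\{\frac1{2H},\ \iota_0\sqrt{\frac{c_0N}{HT}}\Big\},\qquad b(s,a)=\min\{H,\ c_0\iota_0w/\eta\}.$$
At the start, and whenever a batch is completed, choose $(\bar\rho,\bar\psi)$ to maximize $\rho$ subject to $0\le\psi\le H$ and
$$\rho+\psi(s)\le\max_a\{r+b+\hat P\psi\}\quad\text{for all }s.\tag{9}$$
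A maximizer exists by compactness. Play an action attaining the maximum in (9) for $\bar\psi$.

*Concentration.* Let $\phi(x)=x-\eta(2Hx-x^2)$ on $[0,H]$. Then $\phi(0)=0$ and $0\le1-2\eta H\le\phi'\le1$. We claim that, with probability at least $1-1/T$, for all $(s,a)$ and all choices of batches,
$$\mathrm{KL}(\hat P\|P)\le W\iota_0w,\qquad(\hat P-P)u\le\mathbb V_P(u)+c_0\iota_0w\quad\text{for }u\in\{\eta\psi^*,-\eta\phi(\psi^*)\}.\tag{10}$$

The divergence is additive over rows. By Lemma D.1(c), the first inequality fails with probability at most $NGe^{-\iota_0}\le1/(2T)$. By Lemma D.1(a), it implies the second with $W$ in place of $c_0$.

To obtain $m$ in place of $c_0$, we use the averaging argument of Hoeffding (1963). Let $n=\min_jn_j$. Choose $n$ distinct ordered positions in each of the $m$ batches, and align the entries to form $n$ vectors. For each fixed choice, these vectors are i.i.d. from $P$. The empirical mean of $u$ on them, averaged over all choices, equals $\hat Pu$. Jensen's inequality and Lemma D.1(b) give
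$$\mathbb E\exp\big(n((\hat P-P)u-\mathbb V_P(u))\big)\le1.$$
By a union bound, some exponent exceeds $m\iota_0$ with probability at most $2W^{2m}G^me^{-m\iota_0}\le1/(2T)$. Since $1/n\le w$, this proves (10).

*Optimism.* Suppose (10) holds for the batches in use. Take an action attaining the maximum in (2). If $b<H$, then as in (8),
$$b+\hat P\phi(\psi^*)\ge P\phi(\psi^*)-\eta\mathbb V_P(\psi^*)=\phi(P\psi^*).$$
If $b=H$, the same conclusion is immediate. Since $P\psi^*=\psi^*(s)+\rho^*-r$ and $|\rho^*-r|\le1$,
$$\phi(P\psi^*)\ge\phi(\psi^*(s))+\rho^*-r-2\eta H.$$
So $(\rho^*-2\eta H,\phi(\psi^*))$ is feasible, and $\bar\rho\ge\rho^*-2\eta H$.

*Regret.* Let $\mathrm{gap}_t=\rho^*+\psi^*(s_t)-r-P\psi^*\in[0,2H]$. The regret differs from $\mathbb E\sum_t\mathrm{gap}_t$ by at most $H$.

Call step $t$ *regular* if (10) holds for the batches in use and $w_t=w(s_t,a_t)$ is finite. This is determined before the transition. The expected number of other steps is at most $N+1$. Over regular steps, $\sum w_t\le2NG$.

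Put $U=(\bar\psi-\psi^*+H)/(2H)\in[0,1]$. At a regular step, (9), (10) and Lemma D.1(a) give
$$U(s_t)+\frac{\mathrm{gap}_t}{2H}\le PU+\frac{\mathbb V_P(U)}3+\frac{e_t}{2H},$$
where
$$e_t=2\eta H+\eta\mathbb V_P(\psi^*)+(2c_0/\eta+6HW)\,\iota_0w_t.$$
By Lemma D.2,
$$\mathrm{gap}_t\le2H\big(P\Phi(U)-\Phi(U(s_t))\big)+3e_t.$$
At any other step this holds with $6H$ in place of $3e_t$. The function $U$ changes at most $NG$ times, so
$$\mathbb E\sum_t\mathrm{gap}_t\le4H(NG+1)+6H(N+1)+3\,\mathbb E\sum_{t\text{ regular}}e_t.$$

Finally,
$$\mathbb V_P(\psi^*)\le P[(\psi^*)^2]-\psi^*(s_t)^2+2H(1+\mathrm{gap}_t),$$
and $\mathbb E\sum_t\mathrm{gap}_t\le T+H$. Hence $\mathbb E\sum_t\mathbb V_P(\psi^*)\le7HT$. The regret is therefore
$$O\big(\eta HT+\iota_0^2c_0N/\eta+\iota_0^2HNW\big),$$
and the choice of $\eta$ completes the proof. ∎

## C Proofs of the lower bounds

### C.1 A guessing game

The game has $X$ contexts and a uniformly random array $\theta\in\{0,1\}^{X\times d}$. In each round the learner sees a uniform context $x$ and guesses a vector $\hat\theta\in\{0,1\}^d$. It then sees a uniform index $u\in\{0,\dots,d-1\}$ and a bit $\xi$, which equals $\theta[x,u]$ with probability $1/2+\varepsilon$.

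The learner *wins* if $\hat\theta[u]=\xi$, and it *errs* if $\hat\theta[u]\ne\theta[x,u]$. An error lowers the winning probability from $1/2+\varepsilon$ to $1/2-\varepsilon$.

**Lemma C.1.** If $\varepsilon=\frac18\min\{1,\sqrt{Xd/L}\}$, every learner errs with probability at least $1/4$ in each round $\ell\le L$.

*Proof.* Condition on the current pair $(x,u)$, which is independent of $\theta$ and the past, and on all other entries of $\theta$. The earlier observations are i.i.d. and unaffected by the guesses. The divergence between their laws under the two values of $\theta[x,u]$ is at most
$$\frac L{Xd}\cdot2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le\frac{16\varepsilon^2L}{Xd}\le\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Any test therefore has average error at least $1/4$. ∎

### C.2 Proof of Theorem 5.1, part 1

Let $M=2^\nu\ge2$ be the largest power of two at most $m/22$, and let $H_0=\lfloor H/8\rfloor$. Let $d$ be the largest power of two at most $\min\{W/2,M,qH_0\}$. Then $M\ge m/44$ and $d\ge c/88$. Put
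$$\tau=\lceil d/q\rceil\le H_0,\qquad\Lambda=\tau+2\nu+2+\log_2d.$$
Since $3\nu+3\le3\log_2m\le H/4$, we have $\Lambda+1\le3H/8$.

*Homogeneous construction.* All action variables are binary. State variables start at zero unless stated otherwise, and are updated as follows.

1. **Clock.** There are bits $t_0,\dots,t_\Lambda$, with $t_0=1$ initially. At each step $t_0$ becomes $0$ and $t_{j+1}$ copies $t_j$. *Tick $j$* is the step at which $t_j=1$.
2. **Context.** There are address bits $\alpha_1,\dots,\alpha_\nu$ and variables $x_1,\dots,x_k$ with values in $\{0,\dots,W-1\}$. When $t_0=1$ they are resampled uniformly, with $x_1$ restricted to nonzero values. Otherwise they keep their values.
3. **Register.** For $0\le u<d$, the bit $\hat\theta[u]$ copies action bit $u\bmod q$ at tick $1+\lfloor u/q\rfloor$. Otherwise it keeps its value.
4. **Router.** This is a binary tree of depth $\nu$ whose root is $t_\tau$. A node at depth $j$ becomes $1$ if its parent is nonzero and $\alpha_j$ points to it, and becomes $0$ otherwise. Leaves take the value $x_1$ instead of $1$. Exactly one leaf is ever nonzero, and only at tick $\tau+\nu$.
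5. **Unknown tables.** Each leaf has an output variable whose parents are that leaf and $x_2,\dots,x_k$. It becomes $0$ if the leaf is zero. Otherwise it becomes $2u+\xi$, drawn as in the game for the context $(\alpha,x_1,\dots,x_k)$.
6. **Check.** A binary tree of maxima carries the output to its root by tick $\tau+2\nu+1$. For each $u$, one bit tests whether this root equals $2u+\hat\theta[u]$. A binary tree of ORs collects these tests by tick $\Lambda$.
7. **Latch.**ate tick $\Lambda$, a bit copies the root of the OR tree. It otherwise keeps its value. The reward equals this bit.

The output variables have $k$ parents, and all others have at most three. Allowing one spare variable, the total number is at most
$$\tau+4\nu+3d+4M+k+1\le11M+k\le m.$$
Pad with constant variables to reach $m$.

The register is final before $(u,\xi)$ is revealed. Everything the learner observes is a function of its actions, the context and $(u,\xi)$. Each episode is therefore one round of the game, with
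$$X=M(W-1)W^{k-1}\ge mW^k/88.$$
A win pays at least $H/2$ and a loss pays nothing. The optimal policy writes the true guesses and never errs. By Lemma C.1, the regret averaged over $\theta$ is at least
$$L\cdot\frac H2\cdot2\varepsilon\cdot\frac14=\frac H{32}\min\{L,\sqrt{XdL}\}.$$
Some $\theta$ attains this average.

*Inhomogeneous construction.* Start with $t_0=0$, and let the spare bit record whether $t_0$ has already been $1$. At step $h\le H_0$, if both bits are zero, let $t_0$ become $1$ with probability $1/(H_0-h+1)$. In all other cases it becomes $0$. Tick $0$ then occurs at a uniform step in $\{2,\dots,H_0+1\}$.

Give the unknown tables independent parameters at different steps. The starting time becomes part of the context, which multiplies $X$ by $H_0\ge H/16$. The payment for a win depends only on the context and is at least $H-H_0-1-\Lambda\ge H/2$. The same calculation completes the proof. ∎

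### C.3 Proof of Theorem 5.1, part 2

Build the homogeneous construction for horizon $H'=\lfloor(H-1)/8\rfloor\ge12\log_2m$, and let $K=8H'$. Use the spare variable as a reset bit. It starts at $1$ and is then i.i.d. Bernoulli$(1/K)$.

When this bit equals $1$, every other variable except the outputs in item 5 returns to its initial value. Those variables now have at most four parents. An output left over at a reset leaves the checking trees before tick $\Lambda$, so it cannot affect the reward.

The process thus consists of cycles with independent geometric lengths of mean $K$. Call a step *paying* if it comes after tick $\Lambda$ of its cycle. Let $\gamma=(1-1/K)^{\Lambda+1}$. A cycle has $K\gamma$ paying steps in expectation, so the optimal gain is $\rho^*=(1/2+\varepsilon)\gamma$.

Let $\psi^*(s)$ be the maximal expected sum of $r-\rho^*$ from $s$ until the next cycle begins. Its mean at the start of a cycle is zero, so it satisfies (2). The expected time to the next cycle is at most $K+1$, and $r-\rho^*$ lies in an interval of length one containing zero. Hence the span of $\psi^*$ is at most $K+1\le H$.

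Choose $\varepsilon$ as in Lemma C.1 with $L=4T/K$. Each step is paying with probability at most $\gamma$. The regret is therefore at least $2\varepsilon$ times the expected number of paying steps in cycles where the learner errs.

The expected number of cycles is at most $2T/K$. With probability at least $1/2$ there are at most $L$ of them. In that case the number of paying steps is at least
$$T-1-L(\Lambda+1)\ge T/2.$$
Condition on such a reset sequence, which is independent of $\theta$. Each cycle reveals at most one round of the game, so Lemma C.1 applies. The regret is at least
$$2\varepsilon\cdot\frac12\cdot\frac T2\cdot\frac14=\Omega\big(\min\{T,\sqrt{HNcT}\}\big).\qquad∎$$

### C.4 Causal bandits

Let $k\ge3$ and $m\ge\max\{44,2k\}$. Keep the context, router, outputs and tree of maxima from Appendix C.2, and read them as a static network whose router root equals $1$. Make the active output Bernoulli, and let the reward be the root of the tree of maxima.

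Interventions on the context now form a Bernoulli bandit with $X\ge mW^k/88$ arms and no side information. Its minimax regret is $\Omega(\min\{L,\sqrt{XL}\})$ (Auer et al., 2002, Theorem 5.1 and its proof). ∎

## D Supporting lemmas

**Lemma D.1.** Let $p$ be a distribution on $W$ points, and let $\hat p$ be the empirical distribution of $n$ independent draws from it. Let $u$ be a fixed function with $\max u-\min u\le1$.

- (a) For every distribution $p'$, $\langle p'-p,u\rangle\le\mathbb V_p(u)+\mathrm{KL}(p'\|p)$.
- (b) $\mathbb E\exp\big(n(\langle\hat p-p,u\rangle-\mathbb V_p(u))\big)\le1$.
- (c) $\mathbb E\exp\big(n\,\mathrm{KL}(\hat p\|p)\big)\le(n+1)^{W-1}$.

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\big\langle p,e^{u-\langle p,u\rangle}\big\rangle\le\mathbb V_p(u).$$
Part (a) follows from the Donsker–Varadhan inequality, and part (b) from independence. For (c), there are at most $(n+1)^{W-1}$ possible empirical distributions $p'$. Each has probability at most $e^{-n\mathrm{KL}(p'\|p)}$. ∎

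**Lemma D.2.** Let $x\in[0,1]$, let $u$ take values in $[0,1]$, and let $e,\gamma\ge0$. If
$$x+\gamma\le\langle p,u\rangle+\mathbb V_p(u)/3+e,$$
then $\Phi(x)+\gamma\le\langle p,\Phi(u)\rangle+3e$.

*Proof.* Put $\bar u=\langle p,u\rangle$. Since $1+x+\bar u\in[1,3]$,
$$\Phi(x)-\Phi(\bar u)=(1+x+\bar u)(x-\bar u)\le\mathbb V_p(u)+3e-\gamma.$$
Now use $\langle p,\Phi(u)\rangle=\Phi(\bar u)+\mathbb V_p(u)$. ∎

**Lemma D.3.** Under any policy in a decision graph, the expected sum of $\mathbb V_{p_{i(v)}}(f_v)$ over the visited chance nodes is at most $2$.

*Proof.* At a chance node, $f_v(y)^2\le V^*(vy)^2+2r(v,y)$. Hence
$$\mathbb V_p(f_v)\le\langle p,\ V^*(v\cdot)^2+2r(v,\cdot)\rangle-V^*(v)^2.$$
For a move from a decision node $v$ to $v'$, we have $0\le V^*(v')^2-V^*(v)^2+2\,\mathrm{gap}$. Summing along the trajectory bounds the expectation by twice the expected sum of rewards and gaps. This equals $2V^*(o)\le2$. ∎
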